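# Compressing gradients with limited worker memory: the optimal trade-off in noise-dominated SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-feedback and worker-side momentum let distributed SGD run on a small fraction of a bit per gradient component. Both require each worker to carry a private state between iterations. In this paper we determine how large that state must be. We consider $n$ workers that sample stochastic gradients of a common objective. Each sends on average $R\le 1$ bits per component per iteration and retains $S$ bits per component. Prediction, computation and the master's broadcasts are unrestricted.

For smooth non-convex objectives we prove that the optimal number of iterations to reach an $\epsilon$-stationary point is, up to universal constants, that of uncompressed SGD multiplied by
$$\max\Big\{1,\ \frac{\log_2(2+S/R)}{R+S}\Big\}.$$
This holds when $\epsilon$ is small enough that gradient noise dominates, and the dimension is at least a squared logarithm of the problem parameters divided by $\min\{1,R+S\}$. For smooth strongly convex objectives we also find the leading constant. With the horizon and dimension growing, and then $S/R\to\infty$, the minimax error is inflated by $(1+o(1))\max\{1,\log_2(S/R)/(2S)\}$. To leading order, each halving of the rate therefore costs half a bit of memory per component. The converses rest on a new dimension-free inequality for finite-memory processing of Gaussian streams.

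## I. Introduction

Communication is a bottleneck in distributed training, and gradient compression is a standard remedy. The savings can be very large. Adikari and Draper [1] combine momentum, error-feedback and predictive coding to train a classifier on down-sampled ImageNet with about $0.003$ bits per component per iteration.

At such rates a worker cannot say much about any single gradient. It must combine many gradients and describe the result. In [1] the combining is done by a momentum vector and an error vector, both held at the worker. That paper argues that moving the momentum filter to the master is harmful. It notes that its method adds to the memory requirement, and it anticipates further gains from better predictors.

These observations raise a basic question. How much must a worker remember if compression is not to slow SGD down? One might hope that a good enough predictor at the master makes worker state unnecessary. Failing that, one might hope that a fixed number of bits per component suffices at every rate. We show that in the worst case neither hope is realized, and we identify the trade-off.

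### A. Related work

Error-feedback was introduced to SGD in [2] and analyzed in [3], [4]. Predictive coding of updates is studied in [1], [5]. These works treat the state of a worker as exact. The methods of [6], [7] compress the error vector to save memory. They give sufficient conditions for particular algorithms and leave open how much memory is necessary.

Information-theoretic converses for convex optimization are given in [9], [10] for encoders that process one gradient at a time. See also [11] for quadratic objectives. For smooth non-convex objectives, the converses of [12], [13] apply to zero-respecting algorithms with specified classes of compressors. They do not constrain memory.

In statistical estimation, memory bounds are often derived by treating the state as a message [14]. In our problem that argument suggests a slowdown of $1/(R+S)$, which would allow $S=O(1)$ at every rate. The closest work that goes further is by Braverman, Garg and Woodruff [16]. They show that computing the majority of a stream of random bits with high enough constant probability needs logarithmic memory, and they prove direct-sum versions. We borrow their idea of adding up conditional information over time lags. We need a bound that is linear in the memory, holds however little information is retained, and has the exact constant. We combine it with the Fisher information approach of [15].

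Our hard objective is a zero-chain in the sense of Carmon et al. [17], whose soft projection we also use. The stochastic converse of Arjevani et al. [18] uses specially designed noise and a dimension polynomial in $1/\epsilon$. Optimal converses for exact gradients in fixed dimension appeared recently [19], [20]. We require a chain that remains hard under Gaussian noise and in which each step demands a constant amount of information per component. We give a self-contained construction.

### B. Contributions

Define
$$\varphi(R,S)=\max\Big\{1,\ \frac{\log_2(2+S/R)}{R+S}\Big\}. \tag{1}$$

First, we show that $\varphi$ is the optimal slowdown for smooth non-convex optimization, up to universal constants (Theorem 1). The result assumes a common objective, together with the noise and dimension conditions in (6). The converse covers every quantizer, predictor and communication schedule, and it allows local steps. Table I lists three cases.

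| Memory per component | Optimal slowdown |
|---|---|
| $S=0$, any predictor | $\Theta(1/R)$ |
| $S=1$ | $\Theta(\log(2/R))$ |
| $S\ge\log_2(2/R)$ | $\Theta(1)$ |

*Table I. Slowdown relative to uncompressed SGD under the conditions of Theorem 1.*

Second, for smooth strongly convex objectives we determine the leading constant of the asymptotic slowdown as $S/R\to\infty$ (Theorem 2).

Third, we prove the inequality behind both converses (Lemma 2). A machine that reads $B$ Gaussian vectors through a memory of $m$ nats retains Fisher information at most $(2+o(1))Bm/\ln B$. The corresponding bound for an encoder that sees all $B$ vectors at once is $2Bm$.

The matching algorithm is assembled from known parts, namely Rand-$K$ sparsification [3] and stochastic rounding [8]. Our main contribution is the proof that it cannot be improved.

### C. Outline

Sec. II introduces the system model. Sec. III describes the algorithm and Sec. IV presents the information bounds. Sec. V states the convergence results, and Sec. VI concludes. App. A constructs the hard objective and App. B contains the remaining proofs.

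### D. Notation

We write $\|\cdot\|$ for the $\ell_2$-norm and the induced operator norm. Entropy $H$ and mutual information $I$ are in nats. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

## II. System model

Let $f:\mathbb R^d\to\mathbb R$ have $L$-Lipschitz gradients. A query at $w$ returns a vector $g$, drawn with fresh randomness, such that
$$\mathbb E[g]=\nabla f(w),\qquad \mathbb E\|g-\nabla f(w)\|^2\le\sigma^2 .$$
A master and $n$ workers run for $T$ iterations. They know the problem parameters and share unlimited randomness. The *public record* consists of this randomness and all bits sent so far.

### A. Worker-side operations

Worker $i$ enters each iteration with a private state that takes at most $2^{Sd}$ values. The initial state is fixed. In each iteration the worker does the following.

1. It chooses a query point from its state and the public record, and obtains one stochastic gradient.
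2. It sends bits, each a function of its state, this gradient and the public record.
3. It computes its next state from the same information and discards the gradient.

Computation and scratch space within an iteration are unlimited.

### B. Master-side operations

The master stores the public record and broadcasts it at no cost. Based on the record, it decides which worker sends the next bit or that the iteration is over. Messages may thus be interactive, of variable length, or absent. At the end the master outputs a point $\hat w$.

An *$(R,S)$-system* is a system of this form in which the workers together send at most $RdnT$ bits. We assume $0<R\le1$ and $S\ge0$.

### C. Examples

In a finite-precision implementation of [1], the momentum and error vectors form the private state. The model vector and the state of the predictor are functions of the public record, so they are free. Applying momentum only at the master, without error-feedback, gives $S=0$. In local SGD the private state is the deviation of the local model from the last shared one.

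## III. A system with limited memory

### A. An illustrative example

The following informal calculation motivates the design. Suppose a worker adds $B$ noisy values of unit variance before it transmits. The sum has size about $\sqrt B$. It is rounded after every addition, so the rounding step must be somewhat below one if rounding is to add little noise. This takes about $\frac12\log_2B$ bits.

Emptying the memory every $B$ iterations uses rate $S/B$, so we take $B\approx S/R$. If $S$ is below $\frac12\log_2B$, we keep the precision and accumulate only a fraction $2S/\log_2B$ of the components.

### B. Designing the accumulator

Fix $\delta\in(0,1]$ and set
$$B=\max\{1,\lceil S/R\rceil\},\qquad q=\tfrac12\log_2(B/\delta)+6,\qquad K=\min\Big\{d,\Big\lfloor \frac{\max\{R,S\}\,d}{q}\Big\rfloor\Big\}.$$
Assume $K\geq1$, and let $\kappa=d/K$, $\omega=\delta/B$ and $\nu^2=\sigma^2/\kappa$.

The quantizer $Q$ acts on $x\in\mathbb R^K$ as follows. It finds the least integer $j\ge0$ with $2^j\nu\ge\|x\|$. It then rounds each component, randomly and without bias, to an adjacent multiple of $2^j\nu\sqrt{\omega/K}$. If $j\ge2^K$, it declares an *overflow* and outputs zero.

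**Algorithm 1** (one round of $B$ iterations at the point $w$).

1. Each worker $i$ is assigned an independent, uniformly random set $\mathcal J^i$ of $K$ components, and sets $u^i_0=0$.
2. For $s=1,\dots,B$, it obtains $g^i_s$ at $w$ and sets $u^i_s=Q(u^i_{s-1}+g^i_s[\mathcal J^i])$.
3. It sends $u^i_B$.
4. The master pads these vectors with zeros, forms $\bar g=\frac{\kappa}{nB}\sum_iu^i_B$, and updates $w\leftarrow w-\eta\bar g$.

We analyze the *ideal* version, in which $j$ is unrestricted. The two versions agree until the first overflow.

**Lemma 1.** *Algorithm 1 defines an $(R,S)$-system. In the ideal version $\mathbb E[\bar g\mid w]=\nabla f(w)$ and*
$$\mathbb E[\|\bar g\|^2\mid w]\le M\|\nabla f(w)\|^2+V,\qquad M=1+\frac{4\kappa}n,\quad V=\frac{e^{2\delta}\kappa\sigma^2}{nB}. \tag{2}$$
*Given $w$, each call to $Q$ has $j\geq 2^K$ with probability at most*
$$4^{1-2^K}\big(8B+4B^2\|\nabla f(w)\|^2/\sigma^2\big). \tag{3}$$

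## IV. Limits of systems with limited memory

A general worker need not store sums, and it may encode all components jointly. The next lemma shows that the logarithmic cost of Sec. III-A is nevertheless unavoidable.

**Lemma 2.** *There are universal numbers $\gamma_B\le2$, with $\limsup_{B\to\infty}\gamma_B\ln B\le2$, for which the following holds in every dimension. Let $X_1,\dots,X_B$ be independent standard Gaussian vectors. Let $M_0$ be constant and let $M_t$ be a discrete function of $M_{t-1}$, $X_t$ and fresh randomness. If $H(M_t)\le m$ for all $t$, then*
$$\mathbb E\big\|\mathbb E[X_1+\dots+X_B\mid M_B]\big\|^2\le\gamma_B\,Bm. \tag{4}$$

In particular, $\gamma_B\le C/\ln B$ for all $B\ge2$. The idea of the proof is that information about a long sum can survive only if information about its sub-sums survives at every time scale. Each scale then occupies a separate share of the memory.

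We next pass to $n$ interacting workers. In a *sampling system* each worker receives an independent $\mathcal N(\theta,I)$ sample of dimension at most $d$ in place of its gradient. It may also use fresh private randomness. The shared randomness is fixed. We divide time into blocks of $B$ iterations. The *extended record* $\Pi$ consists of all bits sent and all states at the ends of blocks.

**Lemma 3.** *Suppose a sampling system runs for $\tau$ iterations, where $B$ divides $\tau$. Suppose its states have at most $Sd$ bits and it sends at most $Rdn\tau$ bits. For every $\theta$, the Fisher information matrix of $\Pi$ satisfies*
$$\operatorname{tr}\mathcal I_\Pi(\theta)\le n\tau d\,\min\{1,\ \gamma_B(S+BR)\ln2\}. \tag{5}$$

## V. Convergence analysis

We first consider objectives with $f(0)-\inf f\le\Delta$. Let $T^*$ be the least $T$ for which some $(R,S)$-system achieves $\|\nabla f(\hat w)\|\le\epsilon$ with probability at least $2/3$, for every such objective and every admissible gradient distribution. Put
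$$N_1=\frac{L\Delta}{\epsilon^2},\qquad N_2=\frac{\sigma^2}{\epsilon^2},\qquad N=\frac{N_1N_2}{R}.$$

**Theorem 1.** *There are universal constants $c,C,C_0>0$ such that, if*
$$N_1\ge C_0,\qquad N_2\ge C_0\,n\Big(2+\frac SR\Big),\qquad d\ge\frac{C_0\ln^2N}{\min\{1,R+S\}}, \tag{6}$$
*then*
$$c\,\frac{L\Delta\sigma^2}{n\epsilon^4}\,\varphi(R,S)\ \le\ T^*\ \le\ C\,\frac{L\Delta\sigma^2}{n\epsilon^4}\,\varphi(R,S). \tag{7}$$
*Algorithm 1 attains the upper bound. The lower bound holds even if the noise is additive and distributed as $\mathcal N(0,\sigma^2I/d)$.*

For comparison, uncompressed SGD takes order $L\Delta\sigma^2/(n\epsilon^4)$ iterations in this regime [21], [18]. The first two conditions in (6) hold once $\epsilon$ is small enough. Evaluating (1) gives the following.

**Corollary 1.** *Under (6), workers without private state suffer a slowdown of order $1/R$, whatever predictor is used. As $R\to0$, a bounded slowdown is possible if and only if $S=\Omega(\log(1/R))$.*

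To identify constants we turn to a class for which the uncompressed minimax error is known asymptotically. Let $\mathcal E_{T,d}$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$ over $(R,S)$-systems. Here $f$ ranges over $\mu$-strongly convex functions with $L$-Lipschitz gradients whose minimizer $w^*$ lies in the unit ball. Without compression this error is asymptotic to $\sigma^2/(\mu^2nT)$.

**Theorem 2.** *Fix $n,\mu,L,\sigma,R,S$ with $S/R\geq 3$, and let $T\to\infty$ with $d\ge\ln T$. Every limit point of $\mu^2nT\,\mathcal E_{T,d}/\sigma^2$ equals*
$$(1+o(1))\max\Big\{1,\ \frac{\log_2(S/R)}{2S}\Big\}, \tag{8}$$
*where the $o(1)$ term is bounded by a function of $S/R$ alone that vanishes as $S/R\to\infty$.*

Thus, as $R\to0$, the memory needed to make the loss vanish is $(\frac12+o(1))\log_2(1/R)$ bits per component. At the rate $R=0.0031$ reported in [1], the two terms of the maximum in (8) meet near $S=5.4$. This figure is only indicative, since it ignores lower-order terms.

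## VI. Conclusions and future work

We have determined how worker memory and communication rate jointly limit noise-dominated SGD on a common objective. In the worst case, state that can be computed from past messages, such as that of a predictor, cannot replace private state. About $\frac12\log_2(1/R)$ private bits per component are necessary and sufficient in the strongly convex case. The same order is necessary and sufficient in the non-convex case. With less memory, it is optimal to this accuracy to accumulate a subset of the components precisely.

These are minimax statements. They do not exclude gains from prediction on particular data, or constant-factor gains at moderate rates. Natural next steps are the lower-order terms in (8), workers with different objectives, and horizons too short for (6).

## Appendix A. A hard objective function

### A. Construction

The objective forces a system to learn many hidden vectors in sequence. All of them occupy the same block of at least $d/2$ components. The other blocks implement a binary counter that selects the active vector.

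Fix $D\ge1$ and write $y=(y_0,\dots,y_D)\in\mathbb R^d$. The blocks $j\ge1$ have dimension $d_j=\lfloor d/(2D)\rfloor$, and block $0$ has the remaining $d_0\ge d/2$ components. For a vector $x$, let
$$\langle x\rangle=\sqrt{1+\|x\|^2},\qquad \hat x=x/\langle x\rangle .$$

Take a complete binary tree of height $D$, with its leaves at height $0$. Order the nodes from left to right (in-order), so that leaves and internal nodes alternate. The successor $\ell^+$ of a leaf $\ell$ is an ancestor that has $\ell$ in its left subtree. The predecessor of $\ell$ is an ancestor that has $\ell$ in its right subtree.

Each node $a$ of height $j$ has a *key* $v_a\in\mathbb R^{d_j}$. A key is *regular* if its norm lies in $[0.9,1.1]$. Define
$$z_a=v_a^\top y_j-\tfrac12\langle y_j\rangle,\qquad p_a=2+v_a^\top\hat y_j .$$
We say that $y$ *hits* $a$ if $z_a>0$. If $v_a\sim\mathcal N(0,I/d_j)$, then for any fixed $y$
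$$\Pr[y\text{ hits }a]=\Pr[v_a^\top\hat y_j>1/2]\le e^{-d_j/8}. \tag{9}$$

Let $\psi$ be a fixed smooth non-decreasing function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $r_j=2^{j/2}$ and
$$\chi_j(z)=\psi\Big(\frac{z-2}{r_j}\Big),\qquad \Psi_j(z)=\int_0^z\psi(x)\,\psi(4+r_j-x)\,dx .$$
Note that $0\le\Psi_j\le4+r_j$, and that $\Psi_j'=1$ on $[1,3+r_j]$.

Let $A=2000$, $b_0=8A$ and $b_j=2b_{j-1}+A(4+r_j)$. Then $b_j\le C2^j$. For a leaf $\ell$ define
$$G_\ell=A\,p_\ell+A\,\psi(z_\ell)\,p_{\ell^+},$$
omitting the second term for the last leaf. For a node $a$ of height $j\ge1$, with left child $a'$ and right child $a''$, define
$$G_a=(1-\chi_j(z_a))\,G_{a'}+\chi_j(z_a)\,(G_{a''}+b_{j-1})+A\,\Psi_j(z_a).$$
The objective is
$$F(y)=\sum_{j=0}^D\langle y_j\rangle-G_{\rm root}(y).$$

### B. Properties

**Lemma 4.** *If all keys are regular, then:*

*(i) $F(0)-\inf F\le C2^D$, and $\nabla F$ is $L_0$-Lipschitz for a universal constant $L_0$.*

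*(ii) If $\|\nabla F(y)\|\le1/10$, then $y$ hits the last leaf.*

*For arbitrary keys and each $k\le2^D$, there is a function $F_k$ such that:*

*(iii) $\nabla F(y)=\nabla F_k(y)$ whenever $y$ hits neither the $k$th leaf nor any later node.*

*(iv) $\nabla F_k(y)=\alpha(y)+\Gamma(y)v$, where $v$ is the key of the $k$th leaf and $\alpha,\Gamma$ depend only on earlier keys. If those keys are regular, then $\|\Gamma(y)\|\le C_1$ for a universal constant $C_1$.*

*Proof.* (i) We have $0\le p_a\le4$. By induction, $0\le G_a\le b_j$ at height $j$. This gives the bound on $F(0)-\inf F$.

The first two derivatives of $z_a$ and $p_a$ are bounded, and $\|\nabla^2z_a\|\le1/\langle y_j\rangle$. Also $z_a\le\langle y_j\rangle$ and $\psi'(x)\le C\max\{x,0\}$, so $\chi_j'(z_a)/\langle y_j\rangle\le C/r_j^2$. It follows that $\chi_j(z_a)$ has gradient norm at most $C/r_j$ and Hessian norm at most $C/r_j^2$.

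Fix a direction $h=(h_0,\dots,h_D)$. Let $U_j$ and $U'_j$ be the suprema of $|\partial_hG_a|$ and $|\partial_h^2G_a|$ over all $y$ and all nodes of height $j$. Then $U_0\le C\|h\|$ and $U_0'\le C\|h\|^2$. The children enter $G_a$ through a convex combination, and $b_j\le Cr_j^2$. Hence
$$U_j\le U_{j-1}+Cr_j\|h_j\|,\qquad U_j'\le U'_{j-1}+C\|h_j\|^2+C\,\frac{\|h_j\|}{r_j}\,U_{j-1}.$$
Summing these inequalities gives
$$U'_D\le C\|h\|^2+C\|h\|\sum_j2^{-j/2}\|h_j\|+C\sum_{i<j}2^{-(j-i)/2}\|h_i\|\|h_j\|\le C\|h\|^2 .$$
The Hessian of $\sum_j\langle y_j\rangle$ has norm at most one, so (i) follows.

(ii) We first treat a single block. Let $v$ be regular, let $P,P'\ge0$, and suppose that the vector
$$\hat x-P\,\frac{v-(v^\top\hat x)\hat x}{\langle x\rangle}-P'\Big(v-\frac{\hat x}2\Big) \tag{10}$$
has norm at most $1/10$. We claim that
$$P'<3,\qquad\text{and}\qquad P=A\ \Longrightarrow\ v^\top x-\tfrac12\langle x\rangle>3. \tag{11}$$

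Write $\hat x=s\,v/\|v\|+\hat x_\perp$ with $\hat x_\perp\perp v$. The component of (10) along $v$ gives
$$\frac{P\|v\|(1-s^2)}{\langle x\rangle}+P'\Big(\|v\|-\frac s2\Big)\le s+0.1. \tag{12}$$
Both terms on the left are non-negative. Thus $s\ge-0.1$ and $P'\le1.1/0.4<3$.

The orthogonal component of (10) is $(1+P\|v\|s/\langle x\rangle+P'/2)\,\hat x_\perp$. Its coefficient is at least $0.98$, where for $s<0$ we use (12). So $\|\hat x_\perp\|\le0.11$.

Now let $P=A$. Since $1-s^2\ge\langle x\rangle^{-2}$, (12) gives $\langle x\rangle>10$. Then $s^2=1-\langle x\rangle^{-2}-\|\hat x_\perp\|^2>0.97$, and hence $s>0.98$. Therefore $\langle x\rangle(\|v\|s-\frac12)>3$, which proves (11).

Suppose $\|\nabla F(y)\|\le1/10$, and start at the root $a$, with $j=D$. The gradient in block $j$ has the form (10), where $P$ and $P'$ are the partial derivatives of $G_{\rm root}$ with respect to $p_a$ and $z_a$. We have $P\ge0$ and
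$$P'=\chi_j'(z_a)(G_{a''}+b_{j-1}-G_{a'})+A\Psi_j'(z_a)\ge A\Psi_j'(z_a).$$
By (11), either $z_a<1$ or $z_a>3+r_j$. So $\chi_j(z_a)$ is identically $0$ or identically $1$ near $y$, and only one child contributes. That child is the only node of height $j-1$ whose key appears in $F$ near $y$. We may therefore repeat the argument until we reach a leaf $\ell$.

The gradient in block $0$ has the form (10) with $P=A$. Thus $z_\ell>3$ and $\psi(z_\ell)=1$. Suppose $\ell$ is not the last leaf. Then the descent turned left at $\ell^+$, so $z_{\ell^+}<1$. But the coefficient of $p_{\ell^+}$ is $A\psi(z_\ell)=A$, and (11) gives $z_{\ell^+}>3$. This contradiction proves (ii).

(iii) Obtain $F_k$ by replacing $\psi(z_a)$, $\chi_j(z_a)$ and $\Psi_j(z_a)$ by zero for the $k$th leaf and all later nodes $a$. These functions and their derivatives vanish when $z_a\le0$.

(iv) For a node $a$ after the $k$th leaf, $p_a$ appears only multiplied by the factor $\psi$ or $\chi_j$ of the predecessor of $a$. That factor has been set to zero, so later keys do not appear in $F_k$. The key $v$ appears only in the term $-AW(y)\,v^\top\hat y_0$. Here $W$ is the product of the remaining factors $\chi_j$ along the path to the leaf. Since $0\le W\le1$ and $\|\nabla W\|\le C\sum_j1/r_j\le C$, the claim follows. ∎

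## Appendix B. Proofs of analytical results

### A. Proof of Lemma 1

The output of $Q$ is specified by $j$ and by a point of $\mathbb Z^K$ of norm at most $\sqrt{K/\omega}+\sqrt K$. By comparing volumes, there are at most $\big(\sqrt{2\pi e}\,(\omega^{-1/2}+3/2)\big)^K$ such points. With $K$ bits for $j$, the output takes at most $Kq\le\max\{R,S\}d$ bits.

If $S\le R$, then $B=1$ and nothing is stored between iterations. Otherwise the accumulator fits in $Sd$ bits. In both cases a worker sends at most $BRd$ bits per round.

The ideal quantizer is unbiased. Since $2^j\nu\le\max\{\nu,2\|x\|\}$, it satisfies
$$\mathbb E\|Q(x)-x\|^2\le\omega(\|x\|^2+\nu^2).$$
Fix a worker and its set $\mathcal J$. Let $\nabla_{\mathcal J}$ be the restriction of $\nabla f(w)$ to $\mathcal J$, and let $\sigma_{\mathcal J}^2$ be the noise variance on $\mathcal J$. Then $\mathbb Eu_s=s\nabla_{\mathcal J}$, and the variance $a_s=\mathbb E\|u_s-s\nabla_{\mathcal J}\|^2$ obeys
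$$a_s\le(1+\omega)(a_{s-1}+\sigma^2_{\mathcal J})+\omega\big(B^2\|\nabla_{\mathcal J}\|^2+\nu^2\big).$$
Thus $a_s\le e^\delta(B\sigma_{\mathcal J}^2+\delta B^2\|\nabla_{\mathcal J}\|^2+\delta\nu^2)$ for $s\le B$. Averaging over $\mathcal J$ gives
$$\mathbb E\|u_s\|^2\le\kappa^{-1}\big(e^{2\delta}B\sigma^2+4B^2\|\nabla f(w)\|^2\big).$$
The padded vectors $\kappa u_B^i/B$ are independent and unbiased for $\nabla f(w)$, so (2) follows. The input of $Q$ has no larger second moment than its output, and Markov's inequality gives (3). ∎

### B. Proof of Lemma 2

Extend $(X_t)$ to an independent Gaussian sequence indexed by $\mathbb Z$. Let $M_t$ be constant for $t\le0$ and for $t>B$. For $r<t$ define
$$X_{r,t}=X_{r+1}+\dots+X_t,\qquad V_{r,t}=\mathbb E[X_{r,t}\mid M_r,M_t],\qquad J_{r,t}=\mathbb E\|V_{r,t}\|^2 .$$
We must bound $J_{0,B}$.

A distribution with mean $x$ has divergence at least $\|x\|^2/(2a)$ from $\mathcal N(0,aI)$. Since $X_{r,t}$ is independent of $M_r$, this gives
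$$J_{r,t}\le2(t-r)\,I(X_{r,t};M_t\mid M_r)\le2(t-r)m. \tag{13}$$
So the best constant $\gamma_B$ in (4) is at most $2$.

*Step 1: splitting an interval.* Let $r<s<t$. By the Markov property,
$$\mathbb E[X_{r,s}\mid M_r,M_s,M_t]=V_{r,s},\qquad \mathbb E[X_{s,t}\mid M_r,M_s,M_t]=V_{s,t}.$$
These two vectors are orthogonal in $L^2$, because $\mathbb E[V_{s,t}\mid M_r,M_s]=0$. Moreover, $V_{r,t}$ is the conditional expectation of their sum given $(M_r,M_t)$. Hence
$$\Lambda:=J_{r,s}+J_{s,t}-J_{r,t}=\mathbb E\|V_{r,s}+V_{s,t}-V_{r,t}\|^2\ge0. \tag{14}$$

Let $Y=\mathbb E[X_{r,s}\mid M_r,M_t]$. By Cauchy–Schwarz,
$$\mathbb E[Y^\top V_{r,t}]=\mathbb E[V_{r,s}^\top V_{r,t}]\ge J_{r,s}-\sqrt{J_{r,s}\Lambda}.$$
The divergence bound and the Markov property also give
$$\frac{\mathbb E\|Y\|^2}{2(s-r)}\le I(X_{r,s};M_t\mid M_r)\le H(M_t\mid M_r)-H(M_t\mid M_s).$$
For $\lambda,\xi\in(0,1)$ we have $\|Y\|^2\ge2\lambda Y^\top V_{r,t}-\lambda^2\|V_{r,t}\|^2$ and $2\sqrt{J_{r,s}\Lambda}\le\xi J_{r,s}+\Lambda/\xi$. Combining these facts,
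$$2(s-r)\big[H(M_t\mid M_r)-H(M_t\mid M_s)\big]\ge(2-\xi)\lambda J_{r,s}-\lambda^2J_{r,t}-\frac\lambda\xi\Lambda. \tag{15}$$

*Step 2: summing over positions.* Define
$$j(\ell)=\sum_{t\in\mathbb Z}J_{t-\ell,t},\qquad h(\ell)=\sum_{t\in\mathbb Z}H(M_t\mid M_{t-\ell}).$$
Only $1\le t\le B$ contribute. So $0\le h(\ell)\le Bm$ and $j(\ell)\le2\ell Bm$.

For $0\le x<\ell$, cut the time axis at $B-x,\ B-x-\ell,\ B-x-2\ell,\dots$. Apply the subadditivity in (14), bound the last piece by (13), and average over $x$. Since $J_{r,B}=J_{0,B}$ for $r\le0$, this gives
$$J_{0,B}\le j(\ell)/\ell+2\ell m. \tag{16}$$

*Step 3: summing over scales.* Fix an integer $p\ge2$. Let $\rho>1$ solve $\rho^{-1}+\rho^{-p}=1$, and take $\lambda=\rho^{-p}=1-1/\rho$. Define lengths by
$$\ell_0=\dots=\ell_{p-1}=1,\qquad \ell_i=\ell_{i-1}+\ell_{i-p}.$$
The sequence $\ell_i\rho^{-i}$ satisfies an aperiodic averaging recursion, so it converges to some $c_*>0$. Choose $i_*$ such that $|\ell_i/(c_*\rho^i)-1|\le\xi$ for $i\ge i_*$. Put
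$$x_i=\frac{j(\ell_i)}{c_*\rho^i},\qquad \Lambda_i=\lambda x_{i-p}+(1-\lambda)x_{i-1}-x_i .$$
By (14), $\Lambda_i\ge0$. Therefore $\bar x_a=\max_{a\le i<a+p}x_i$ is non-increasing in $a$, and it bounds every $x_i$ with $i\ge a$.

Apply (15) with $r=t-\ell_i$ and $s=t-\ell_{i-1}$. Sum over $t$ and divide by $c_*\rho^{i-p}$. For $i\ge i_*+p$ we obtain
$$2(1+\xi)\big[h(\ell_i)-h(\ell_{i-1})\big]\ge(2-\xi)\lambda x_{i-p}-\lambda x_i-\Lambda_i/\xi .$$
Now sum over $a+p\le i\le a'$, where $a\ge i_*$. The left side telescopes. The sum of the $\Lambda_i$ also telescopes, and is at most $p\bar x_a$. The sum of the $x_i$ exceeds that of the $x_{i-p}$ by at most $p\bar x_a$. Letting $a'\to\infty$,
$$(1-\xi)\lambda\sum_{i\ge a}x_i\le2(1+\xi)Bm+2p\,\bar x_a/\xi. \tag{17}$$

*Step 4: removing the boundary term.* We have $\bar x_{i_*}\le4Bm$. So (17) with $a=i_*$ gives $\sum_{i\ge i_*}x_i\le C_{p,\xi}Bm$, where $C_{p,\xi}$ depends only on $p$ and $\xi$. By monotonicity, $\bar x_{i_*+kp}\le C_{p,\xi}Bm/k$ for every $k\geq 1$. Hence there is an index $a$, depending only on $p$ and $\xi$, for which the right side of (17) is at most $(2+3\xi)Bm$.

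As $B\to\infty$, there are $(1-o(1))\ln B/\ln\rho$ indices $i\ge a$ with $\ell_i\le B/\ln^2B$. By (16), each of them has
$$x_i\ge(1-\xi)\big(J_{0,B}-2Bm/\ln^2B\big).$$
Substituting in (17) gives, uniformly over all dimensions and all machines,
$$\limsup_{B\to\infty}\gamma_B\ln B\le\frac{2+3\xi}{(1-\xi)^2}\cdot\frac{\ln\rho}{1-1/\rho}.$$
Let $\xi\to0$ and $p\to\infty$. Then $\rho\to1$, and the right side tends to $2$. ∎

### C. Proof of Lemma 3

Let $\iota$ range over pairs (worker, block). Let $Z_\iota$ be the samples and private randomness of that worker in that block. Let $\bar Z_\iota$ be the sum of its $B$ centered samples.

The extended record contains the state of every worker at both ends of every block. Each bit and each state is computed by a single worker. So the event $\{\Pi=\pi\}$ is a product set $\prod_\iota\mathcal A_\iota(\pi)$, and
$$P_\theta(\pi)=\prod_\iota P_{\iota,\theta}(\pi),\qquad P_{\iota,\theta}(\pi)=\Pr\nolimits_\theta[Z_\iota\in\mathcal A_\iota(\pi)]. \tag{18}$$
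In particular, the $Z_\iota$ are independent given $\Pi$.

The score of $\Pi$ is $\sum_\iota\mathbb E[\bar Z_\iota\mid\Pi]$. By conditional independence, the cross term of $\iota\ne\iota'$ has expectation $\mathbb E[\bar Z_\iota^\top\bar Z_{\iota'}]=0$. Thus
$$\operatorname{tr}\mathcal I_\Pi(\theta)=\sum_\iota\mathbb E\big\|\mathbb E[\bar Z_\iota\mid\Pi]\big\|^2 .$$
Each term is at most $Bd$, which gives the first bound in (5).

For the second bound, fix $\iota$ and condition also on all $Z_{\iota'}$ with $\iota'\neq\iota$. This can only increase the term of $\iota$. Let $M_t$ consist of the worker's state after $t$ iterations of the block, together with the bits it has sent in the block so far. Under the conditioning, $M_t$ is a machine as in Lemma 2, driven by the centered samples. Also, $\Pi$ is a function of $M_B$.

For each $t$, the possible strings of sent bits form a prefix-free set, because the record determines whether the worker speaks again. Hence $H(M_t)\le(Sd+\beta_\iota)\ln2$, where $\beta_\iota$ is the conditional expected number of bits the worker sends in the block. Apply Lemma 2, average over the conditioning, and sum over the $n\tau/B$ pairs. Since $\sum_\iota\mathbb E\beta_\iota\le Rdn\tau$, we obtain (5). ∎

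### D. Proof of Theorem 1

We use throughout that $1\le\varphi\le1/R$.

**Upper bound.** Run Algorithm 1 from $w=0$ with $\delta=1$. By (6), we have $B\le N_2/n$, $K\ge\log_2N$ and $\kappa\le C\varphi$. Take
$$\eta=\min\Big\{\frac1{LM},\ \frac{\epsilon^2}{20LV}\Big\}$$
and run $r_0=\lceil40\Delta/(\eta\epsilon^2)\rceil$ rounds. For the ideal version, smoothness and (2) give
$$\mathbb Ef(w_{r+1})\le\mathbb Ef(w_r)-\frac\eta2\,\mathbb E\|\nabla f(w_r)\|^2+\frac{L\eta^2V}2 .$$
The average of $\mathbb E\|\nabla f(w_r)\|^2$ over the rounds is therefore at most $\epsilon^2/10$. A uniformly chosen iterate fails with probability at most $1/10$. The number of iterations is
$$T=Br_0\le CN_1\big(BM+\kappa N_2/n\big)\le CN_1N_2\varphi/n .$$
Since $nT\le CN$ and $B\le N$, (3) bounds the probability of any overflow by $CN^34^{-N}\le1/10$.

**Lower bound.**

*Step 1: the instance.* Draw the keys independently, with $v_a\sim\mathcal N(0,I/d_j)$ at height $j$. Let
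$$f(w)=\frac{100L_0\epsilon^2}{L}\,F\Big(\frac{Lw}{10L_0\epsilon}\Big).$$
By Lemma 4(i), we can choose $D$ with $cN_1\le2^D\le N_1$ such that $f$ is admissible whenever all keys are regular. Add $\mathcal N(0,\sigma^2I/d)$ noise to its gradients.

After rescaling, the system observes $\nabla F$ in noise $\mathcal N(0,s^2I)$, where $s^2=N_2/(100d)$. By Lemma 4(ii), it must output a point that hits the last leaf. By (6), each $d_j$ exceeds a large multiple of $\ln N$. So all keys are regular with probability at least $0.9$.

Fix the shared randomness, and treat the output as a query in iteration $T+1$. For a small universal constant $c_0$, set
$$B=2+\lfloor S/R\rfloor,\qquad \tau=B\Big\lfloor\frac{c_0N_2\varphi}{nB}\Big\rfloor .$$
If $C_0$ is large enough, then $\tau\ge c_0N_2\varphi/(2n)$. We show that $T\le2^D\tau/8$ iterations do not suffice.

*Step 2: stages.* We define a modified run. Put $t_0=1$, and let $t_k$ be the first iteration after $t_{k-1}$ in which a query hits the $k$th leaf. *Stage $k$* consists of the iterations $t_{k-1}\le t<t_k$. In these iterations queries are answered using $F_k$ in place of $F$. After the last stage they are answered using $F$.

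Call a query *premature* if it is made in iteration $1$ and hits any node, or if it is made in an iteration $t_{k-1}<t\le t_k$ and hits a node after the $k$th leaf. In the modified run such a query is formed independently of the key in question. By (9) and a union bound, the probability of any premature query is at most $4N^2e^{-d_1/8}\le1/10$.

If no query is premature, Lemma 4(iii) shows that the modified and true runs coincide. If in addition the keys are regular, success requires $t_{2^D}\le T+1$.

Call a stage *fast* if it is completed in fewer than $\tau$ iterations and with fewer than $Rdn\tau$ bits. In Steps 3 and 4 we prove that, for each $k$,
$$\Pr[\text{stage }k\text{ is fast and all keys are regular}]\le1/10. \tag{19}$$

Suppose all stages are completed. Since $T\le2^D\tau/8$, at most one eighth of them last $\tau$ iterations or more. Likewise, at most one eighth use $Rdn\tau$ bits or more. So at least three quarters are fast. By (19) and Markov's inequality, the probability that the keys are regular and the system succeeds is at most $2/15+1/10$.

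This holds for every value of the shared randomness. A valid system would make that probability at least $0.9\cdot2/3$ on average. Hence $T^*>2^D\tau/8\ge cN_1N_2\varphi/n$.

*Step 3: the information gained in a stage.* Condition on the keys before the $k$th leaf, which we may assume regular, and on the run up to the start of stage $k$. The key $v$ of that leaf is still $\mathcal N(0,I/d_0)$.

Consider the following experiment. Answer queries using $F_k$ for $\tau$ iterations, regardless of hits. Stop all communication once $\lfloor Rdn\tau\rfloor$ bits have been sent. Where this leaves the system undefined, continue it in any fixed way. If the stage is fast, some query in the experiment hits the leaf.

Put $\theta=C_1v/s$. Given $X\sim\mathcal N(\theta,I_{d_0})$ and an independent standard Gaussian vector $X'$ in $\mathbb R^d$, a worker can form
$$\alpha(y)+\frac s{C_1}\Gamma(y)X+s\Big(I-\frac{\Gamma(y)\Gamma(y)^\top}{C_1^2}\Big)^{1/2}X' .$$
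By Lemma 4(iv), this has exactly the distribution of the answer at $y$. The experiment is therefore a sampling system. Since $S+BR\le2(R+S)$, Lemmas 2 and 3 give
$$\operatorname{tr}\mathcal I_\Pi(\theta)\le Cn\tau d/\varphi .$$

The prior of $\theta$ is $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2\le C/N_2$. For a positive smooth function $g$, the Gaussian log-Sobolev inequality [22] states that
$$\mathbb E[g\ln g]-\mathbb E[g]\ln\mathbb E[g]\le\frac{\varsigma^2}2\,\mathbb E\big[\|\nabla g\|^2/g\big].$$
As in [23], apply it to $g(\theta)=P_\theta(\pi)$ and sum over $\pi$. This gives
$$I(v;\Pi)\le\frac{\varsigma^2}2\,\mathbb E\operatorname{tr}\mathcal I_\Pi(\theta)\le Cc_0d. \tag{20}$$

*Step 4: queries that use private data.* A query made by the pair $\iota$ is a function of $(\Pi,Z_\iota)$, so (20) alone is not enough.

For each $\iota$, define a reference law as follows. The key $v$ and the record $\Pi$ are independent, with their true marginals. Given $\Pi$, the data $Z_\iota$ has its conditional law under $\theta=0$. By (9), under this law the pair $\iota$ hits the leaf with probability at most $Be^{-d/16}$.

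By (18), the true law of $(v,\Pi,Z_\iota)$ has density $\mathcal L\,\mathcal L_\iota$ with respect to the reference law, where
$$\mathcal L=\frac{P_\theta(\Pi)}{P(\Pi)},\qquad \mathcal L_\iota=\frac{\phi_\theta(Z_\iota)}{\phi_0(Z_\iota)}\cdot\frac{P_{\iota,0}(\Pi)}{P_{\iota,\theta}(\Pi)} .$$
Here $P$ is the marginal law of $\Pi$, and $\phi_\theta$ is the Gaussian density of $Z_\iota$.

The negative part of $\ln\mathcal L$ has mean at most one. Hence
$$\Pr[\mathcal L>e^{d/64}]\le64\,(I(v;\Pi)+1)/d .$$

Given $\theta$, the first factor of $\mathcal L_\iota$ has mean $e^{B\|\theta\|^2}$. The second has mean at most one, because replacing $P_{\iota,\theta}$ by $P_{\iota,0}$ in (18) again gives a probability distribution. By Cauchy–Schwarz, $\mathbb E[\sqrt{\mathcal L_\iota}\mid\theta]\le e^{B\|\theta\|^2/2}$. For regular $v$, (6) gives $B\|\theta\|^2\le CBd/N_2\le d/64$. Therefore
$$\Pr[\mathcal L_\iota>e^{d/32},\ v\text{ regular}]\le e^{-d/128}.$$

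Outside these two events the density is at most $e^{3d/64}$. Summing over the $n\tau/B$ pairs, the probability that $v$ is regular and some query hits the leaf is at most
$$\frac{64(Cc_0d+1)}d+n\tau\big(e^{-d/128}+e^{-d/64}\big).$$
Since $n\tau\le N$, this is at most $1/10$ when $c_0$ is small and $C_0$ is large. This proves (19) and the theorem. ∎

### E. Proof of Theorem 2

**Lower bound.** Take $f(w)=\frac\mu2\|w-w^*\|^2$ with $\mathcal N(0,\sigma^2I/d)$ noise. A gradient at a known point is equivalent to a sample from $\mathcal N(w^*,\sigma^2I/(\mu^2d))$.

Give the components of $w^*$ independent squared-cosine priors on $[-d^{-1/2},d^{-1/2}]$. This prior is supported in the unit ball, and its Fisher information has trace $\pi^2d^2$. Fix the shared randomness. The multivariate van Trees inequality [24] states that
$$\mathbb E\|\hat w-w^*\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I_\Pi(w^*)+\pi^2d^2}.$$
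Pad the run to a multiple of $B$ iterations and apply Lemma 3 after rescaling. We obtain
$$\mathcal E_{T,d}\ge\Big(\frac{\mu^2n(T+B)}{\sigma^2}\min\{1,\gamma_B(S+BR)\ln2\}+\pi^2\Big)^{-1}.$$
Choose $B=\lceil(S/R)/\ln(S/R)\rceil$. As $S/R\to\infty$ we have $BR=o(S)$ and $\ln B\sim\ln(S/R)$. By Lemma 2,
$$\gamma_B(S+BR)\ln2\le(1+o(1))\,\frac{2S}{\log_2(S/R)} .$$
This gives the lower bound in (8).

**Upper bound.** Use Algorithm 1, now with $B=\lceil S/R\rceil$ and $\delta=1/\ln B$. In round $r$ take the step size $1/(\mu r)$, and project onto the unit ball.

For the ideal version let $a_r=\mathbb E\|w_r-w^*\|^2\le4$. Strong convexity, smoothness and (2) give
$$a_{r+1}\le\Big(1-\frac2r+\frac{ML^2}{\mu^2r^2}\Big)a_r+\frac V{\mu^2r^2}.$$
Chung's lemma [25] states that if $a_{r+1}\le(1-c'/r)a_r+b/r^2$ for all large $r$, with $c'>1$, then $\limsup_r ra_r\le b/(c'-1)$.

As $d\to\infty$ we have $\kappa\to\max\{1,q/S\}$, so $M$ and $V$ converge. We may therefore apply the lemma to a single sequence that majorizes $a_r$ for all instances and all large $d$. Letting $c'\to2$ and taking $r=\lfloor T/B\rfloor$ gives
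$$\limsup_{T\to\infty}\frac{\mu^2nT}{\sigma^2}\,a_r\le e^{2\delta}\max\{1,q/S\}.$$

On the unit ball $\|\nabla f\|\le2L$, and $K$ grows at least in proportion to $\ln T$. So by (3) an overflow has probability $o(1/T)$. It changes the squared error by at most $4$, and hence does not affect the limit.

Finally, as $S/R\to\infty$ we have $\delta\to0$ and $q=(\frac12+o(1))\log_2(S/R)$. This gives the upper bound in (8). ∎
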